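# Structured Matrix Completion for Multiple Studies: Connectivity Determines the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several studies are combined, each reveals one block of a subject-by-feature matrix, and possibly no row or column is complete. We consider the imputation of a missing block when subjects and features are assigned to the design at random and the matrix is arbitrary. The benchmark is any low-rank matrix whose rank times coherence is at most a given number $K$. Let $\kappa$ be the smallest number of other rows and columns whose removal disconnects the rows of the missing block from its columns. We construct an estimator, computed by convex programming, whose mean squared error on the block exceeds that of the benchmark by at most $O(K/\kappa)$ times the benchmark's overall mean squared error. This holds for a fixed number of studies and a fixed confidence level, provided the block has at least $\kappa$ rows and columns and $\kappa/K$ is at least a constant times the logarithm of the dimension. A lower bound shows that $K/\kappa$ is optimal for every such design at confidence 0.99 or higher. No singular value gap, noise model or bound on the entries is required.

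## 1 Introduction

Cai, Cai and Zhang (2016) introduced structured matrix completion (SMC) to combine genomic studies that measure different sets of variables. In their model, $m_1$ rows and $m_2$ columns of $A\in\mathbb R^{p_1\times p_2}$ are observed, and the remaining block $A_{22}$ is to be recovered. Let $A_{\max(r)}$ be the best rank-$r$ approximation of $A$. For incoherent $A_{\max(r)}$ and randomly chosen rows and columns, their Corollary 1 gives, with high probability,

$$\|\hat A_{22}-A_{22}\|_F^2\le 29^2\,\frac{p_1p_2}{m_1m_2}\,\|A-A_{\max(r)}\|_F^2\quad\text{if}\quad \frac{\sigma_{r+1}(A)}{\sigma_r(A)}\le\frac16\sqrt{\frac{m_1m_2}{p_1p_2}}.\tag{1}$$

They note that their data show no such gap, and they leave general spectra for future work.

The question behind their model is broader. Given a collection of partially overlapping studies, can the missing measurements be imputed as accurately as a low-rank fit to the complete data would describe them? How much overlap does this take? We answer both questions under random assignment.

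### 1.1 Earlier Work

For one missing block, Bai and Ng (2021) and Yan and Wainwright (2024) obtain precise results when a low-rank signal dominates random noise. Patterns with several blocks are treated by Bishop and Yu (2014), Zhou, Cai and Lu (2023), Zheng and Tang (2025), Liu, Tian and Tang (2026), and Zheng, De and Kunisky (2026). These papers aim to recover a low-rank signal or its factors from perturbed observations. Passing information along a chain of overlapping blocks, as we do, is an idea from this literature. For additive and rank-one models, Chen, Xi and Yu (2024) relate the error of an entry to an effective resistance in the graph of observed entries.

Arbitrary residuals are studied in the literature on CUR approximation, which uses complete rows and columns. Under uniform sampling, the spectral norm bounds of Chiu and Demanet (2013), Xu, Jin and Zhou (2015), and Cortinovis and Ying (2025) contain factors that grow with the dimensions. Drineas, Mahoney and Muthukrishnan (2008) attain relative Frobenius error $1+\eta$ with sampling probabilities computed from the whole matrix. Even with Gaussian sketches, the generalized Nyström method needs order $r/\eta^2$ measurement vectors (Epperly and Webber, 2026).

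We know of no earlier oracle inequality with leading constant one for arbitrary matrices under general multi-study designs.

### 1.2 The Multi-Study Model

A *study* is a set of rows times a set of columns. The design $\Omega\subset[p_1]\times[p_2]$ is a union of $s$ studies. A fixed matrix has its rows and columns permuted independently and uniformly at random, and the entries of the resulting matrix $A$ in $\Omega$ are observed. The random design in (1) is the case of the two studies $[m_1]\times[p_2]$ and $[p_1]\times[m_2]$.

For $K\ge1$, let $\mathcal L(K)$ consist of the matrices whose left and right singular vectors $U,V$, for nonzero singular values, satisfy

$$\max_i\|U_{[i,:]}\|^2\le K/p_1,\qquad \max_j\|V_{[j,:]}\|^2\le K/p_2 .$$

Such matrices have rank at most $K$. A matrix of rank $r$ and coherence $\mu$ belongs to $\mathcal L(\mu r)$. A benchmark $L\in\mathcal L(K)$ is fixed in advance and permuted along with $A$. Put

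$$E=A-L,\qquad \sigma_L^2=\|E\|_F^2/(p_1p_2).$$

Nothing is assumed about $E$.

View $\Omega$ as a bipartite graph on the rows and columns. For $(i,j)\notin\Omega$, the *connectivity* $\kappa$ is the smallest number of other vertices whose removal separates $i$ from $j$. By Menger's theorem, it is also the largest number of paths from $i$ to $j$ with disjoint interiors.

A *missing block* is an unobserved rectangle $\mathcal R\times\mathcal C$ in which all rows belong to the same studies, and so do all columns. Its entries share one value of $\kappa$. We measure error on the block by

$$\mathrm{MSE}(X)=\frac1{|\mathcal R||\mathcal C|}\sum_{(i,j)\in\mathcal R\times\mathcal C}(X_{ij}-A_{ij})^2 .$$

Our main result is that the optimal excess $\mathrm{MSE}(\hat A)-\mathrm{MSE}(L)$ has order $(K/\kappa)\sigma_L^2$. This holds for fixed $s$ and fixed confidence at least 0.99, when $K\log(p_1+p_2)\lesssim\kappa\le\min(|\mathcal R|,|\mathcal C|)$.

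### 1.3 Organization of the Paper

Section 2 describes the estimators. Section 3 states the upper bounds, the lower bound and two consequences. Section 4 discusses limitations. The Supplement contains the technical tools and all proofs.

## 2 Multi-Study Completion: Methodology

We write $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\dagger$ for the pseudoinverse. Unless stated otherwise, $C$ and $c$ are absolute constants, and $C_\ell$ depends only on $\ell$. Their values may change from line to line.

The procedure works with $n\times n$ blocks. Put $\epsilon=K/n$ and define

$$\mathcal D=\{D\in\mathbb R^{n\times n}:0\preceq D\preceq I,\ \max_iD_{ii}\le2\epsilon\},\qquad \mathcal V=\{\Gamma:\Gamma\Gamma^\top\in\mathcal D\}.$$

Members of $\mathcal V$ may have any number of columns. For each width, $\mathcal V$ is convex and symmetric. It contains $\mathcal D$ and is closed under right multiplication by contractions. Hence $(I-D)\mathcal V\subset2\mathcal V$ for $D\in\mathcal D$.

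For $n\times n$ matrices, let

$$\gamma(\Delta)=\min\{\|\Phi\|_F:\Delta=\Gamma\Phi,\ \Gamma\in\mathcal V\},\qquad \|Y\|_{\mathcal V}=\max_{\Gamma\in\mathcal V}\|Y\Gamma\|_F\le\|Y\|_F .$$

The function $\gamma$ is a norm, since $\gamma(\Delta)^2$ is the minimum of $\operatorname{tr}H$ subject to $\begin{bmatrix}D&\Delta\\ \Delta^\top&H\end{bmatrix}\succeq0$ and $D\in\mathcal D$. It is a relative of the local max norms of Foygel, Srebro and Salakhutdinov (2012). It satisfies $\gamma(\Delta)\ge\|\Delta\|_F$ and $\gamma(\Delta B)\le\gamma(\Delta)\|B\|$.

Our penalty and its conjugate are

$$\phi_S(\Delta)=\gamma(\Delta^\top)+\min_{\Gamma\in\mathcal V}\gamma(\Delta-\Gamma S),\qquad \psi_{S,a}(Y)=\max_\Delta\{\langle Y,\Delta\rangle-a\,\phi_S(\Delta)^2\},\quad a>0 .$$

Both are convex, even and nonnegative. The definitions give, for $a,b\ge0$,

$$\phi_{(a+b)S}(\Delta+\Delta')\le\phi_{aS}(\Delta)+\phi_{bS}(\Delta'),\quad \phi_{aS}(a\Delta)=a\phi_S(\Delta),\quad |\phi_S-\phi_{S'}|\le\|S-S'\|_F. \tag{2}$$

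Since $\langle Y,\Delta\rangle\le\|Y\|_{\mathcal V}\,\gamma(\Delta^\top)$, we also have, for $a,b>0$,

$$\psi_{S,a+b}(Y+Y')\le\psi_{S,a}(Y)+\psi_{S,b}(Y'),\qquad \psi_{S,a}(Y)\le\|Y\|_{\mathcal V}^2/(4a).\tag{3}$$

### 2.1 From a Design to a Chain

A *chain* consists of disjoint row groups $\mathcal R_0,\dots,\mathcal R_\ell$ and disjoint column groups $\mathcal C_0,\dots,\mathcal C_\ell$ such that all blocks $\mathcal R_k\times\mathcal C_k$ and $\mathcal R_{k+1}\times\mathcal C_k$ are observed. We call these $2\ell+1$ blocks its *links*. Write $A_{jk}=A_{[\mathcal R_j,\mathcal C_k]}$. The target of the chain is $A_{0\ell}$. For $\ell=2$ the arrangement is

$$\begin{bmatrix}A_{00}&\cdot&\boxed{?}\\ A_{10}&A_{11}&\cdot\\ \cdot&A_{21}&A_{22}\end{bmatrix}.$$

**Proposition 1.** *Let $(i,j)$ lie in a missing block $\mathcal R\times\mathcal C$ with $\kappa\ge1$. One can find in polynomial time a chain with $1\le\ell<s$, $\mathcal R_0=\{i\}$ and $\mathcal C_\ell=\{j\}$. Its other groups avoid $\mathcal R$ and $\mathcal C$ and have a common size $m$, where $\kappa s^{-2s}\le m\le\kappa$.*

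### 2.2 Recovery Along a Chain

Suppose all groups have size $n$. The basic operation improves a current estimate $F$ of a block, using two proxies $M$ and $M'$ for that block.

**Algorithm 1: $\mathrm{Refine}(F,M,M',\theta)$**

1. Let $D_1$ minimize $\|(I-D)F\|_F$ and $D_2$ minimize $\|F(I-D)\|_F$ over $\mathcal D$. Put $F^\circ=D_1FD_2$.
2. For $\Delta=(\Delta_1,\Delta_2)$, put $P(\Delta)=\phi_{3F}(\Delta_1)^2+\phi_{3F^\top}(\Delta_2^\top)^2$. Let $\hat\Delta$ minimize
$$\|F^\circ+\Delta_1+\Delta_2\|_F^2-2\langle M,\Delta_1\rangle-2\langle M',\Delta_2\rangle+\theta P(\Delta).$$
3. Return $F^+=F^\circ+\hat\Delta_1+\hat\Delta_2$.

An observed block serves as its own proxy. For the target, we obtain proxies by sweeping along the chain in both directions.

**Algorithm 2: Chain completion, with parameter $\tau$**

1. *Denoise.* For each link, start from $F_{jk}=A_{jk}$ and repeat $F_{jk}\leftarrow\mathrm{Refine}(F_{jk},A_{jk},A_{jk},10^{-3})$ a total of $\lceil\log_2n\rceil$ times.
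2. *Fill.* For $j<k$, in increasing order of $k-j$, put $F_{jk}=F_{j,k-1}X$, where $X$ minimizes $\|F_{j+1,k}-F_{j+1,k-1}X\|_F$ subject to $\|X\|\le2$.
3. *Sweep.* Put $S=3F_{0\ell}$, $a_k=500^{\ell-k}\tau$ and $M_\ell=A_{\ell\ell}$. For $k=\ell-1,\dots,0$, let $(X_k,\Xi_k)$ minimize
$$\psi_{S,2a_{k+1}}\big(M_{k+1}-A_{k+1,k}X-F_{k+1,\ell}\Xi\big)+\tau\|F_{0\ell}X^\top-F_{0k}\|_F^2\tag{4}$$
subject to $\|X\|\le62$ and $\|\Xi\|\le3\tau$. Put $M_k=A_{kk}X_k+F_{k\ell}\Xi_k$.
4. *Sweep back.* Repeat Step 3 with $A_{jk}$ and $F_{jk}$ replaced by $A_{\ell-k,\ell-j}^\top$ and $F_{\ell-k,\ell-j}^\top$. Let $M_0'$ be the transpose of its last output.
5. Return $\hat A_{0\ell}=\mathrm{Refine}(F_{0\ell},M_0,M_0',2a_0)$.

The first term of (4) expresses the target columns through $\mathcal C_k$ on the rows $\mathcal R_{k+1}$. The second requires $X^\top$ to carry the fitted signal in the opposite direction. This protects rows with large residuals of a kind that $\mathcal R_{k+1}$ does not contain. Correcting preliminary weights to balance observed data is familiar from survey calibration (Deville and Särndal, 1992).

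### 2.3 The Estimators

Both estimators start from the chain in Proposition 1. They use a small constant $\tau$ that is specified in the proofs.

*Block estimator.* Given $\delta\in(0,1)$, put $N=\lceil16s/\delta\rceil$ and trim the interior groups to size $n=\lfloor m/N\rfloor$. Order $\mathcal R$ and $\mathcal C$ cyclically. Run Algorithm 2 for every pair of cyclic intervals $\mathcal R_0\subset\mathcal R$ and $\mathcal C_\ell\subset\mathcal C$ of length $n$. Estimate each entry by the average of its $n^2$ predictions.

*Entry estimator.* Trim the interior groups to size $n=\lfloor m/2\rfloor$. Add to $\{i\}$ any $n-1$ rows trimmed from $\mathcal R_1$, and add to $\{j\}$ any $n-1$ columns trimmed from $\mathcal C_{\ell-1}$. List these two groups in random order, run Algorithm 2, and report its prediction for $(i,j)$.

All groups are selected from the design alone. Both estimators solve polynomially many convex programs, whose objectives can be evaluated by semidefinite programming. We analyze exact minimizers, with ties broken by a fixed rule.

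## 3 Theoretical Analysis

We begin with the upper bound for a missing block.

**Theorem 1.** *For every $s$ and $\delta\in(0,1)$ there is $C=C(s,\delta)$ with the following property. Let $\mathcal R\times\mathcal C$ be a missing block in a design with $s$ studies, and suppose*

$$CK\log(p_1+p_2)\le\kappa\le\min(|\mathcal R|,|\mathcal C|).\tag{5}$$

*For every $A$ and every $L\in\mathcal L(K)$, the block estimator satisfies, with probability at least $1-\delta$,*

$$\mathrm{MSE}(\hat A)\le\mathrm{MSE}(L)+C\,\frac K\kappa\,\sigma_L^2 .$$

**Remark 1.** The estimator does not depend on $L$, and $L$ need not be a truncated singular value decomposition of $A$. The leading singular vectors of $A$ may, for example, be concentrated on a few outlying entries. If $A\in\mathcal L(K)$, the block is recovered exactly with probability at least $1-\delta$.

The next bound has no condition on the dimensions or on the size of the missing block.

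**Theorem 2.** *There are $C,c>0$ depending only on $s$ such that the following holds for any unobserved $(i,j)$ with $\kappa\ge CK\log(2K)$. For every $L\in\mathcal L(K)$ there is an event $\mathcal E$, determined by $L$ and the random assignment, with $\mathbb P(\mathcal E)\ge1-e^{-c\kappa/K}$. For every $A$, the entry estimator satisfies*

$$\mathbb E\big[(\hat A_{ij}-A_{ij})^2\mathbf 1_{\mathcal E}\big]\le\mathbb E\big[(L_{ij}-A_{ij})^2\mathbf 1_{\mathcal E}\big]+C\frac K\kappa\sigma_L^2\le\Big(1+C\frac K\kappa\Big)\sigma_L^2 .$$

The lower bound holds for each design separately, whatever the number of studies.

**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Consider any design and any missing block with $1\le K\le\kappa\le\min(|\mathcal R|,|\mathcal C|)$. For every estimator, there are a matrix $A$ and a rank-one $L\in\mathcal L(K)$ such that*

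$$\mathbb P\Big(\mathrm{MSE}(\hat A)>\mathrm{MSE}(L)+c\,\frac K\kappa\,\sigma_L^2\Big)\ge\frac1{72}.$$

**Remark 2.** Fix $s$ and $\delta\le0.01$. Let $\eta^*$ be the infimum of the $\eta$ for which some estimator achieves $\mathrm{MSE}(\hat A)\le\mathrm{MSE}(L)+\eta\sigma_L^2$ with probability at least $1-\delta$, for each $A$ and $L\in\mathcal L(K)$. Under (5), Theorems 1 and 3 give

$$\eta^*\asymp K/\kappa .$$

In this range, enlarging the studies improves the worst-case rate only if it enlarges the narrowest cut. A shared subject and a shared feature count equally toward that cut.

We next return to the original SMC design.

**Corollary 1 (Random Rows/Columns).** *Observe $m_1\le p_1/2$ rows and $m_2\le p_2/2$ columns, chosen independently and uniformly without replacement. Suppose $A_{\max(r)}\in\mathcal L(K)$ and $\min(m_1,m_2)\ge CK\log(p_1+p_2)$, where $C=C(\delta)$. With probability at least $1-\delta$,*

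$$\|\hat A_{22}-A_{22}\|_F^2\le\Big(1+\frac{CK}{\min(m_1,m_2)}\Big)\|A-A_{\max(r)}\|_F^2 .$$

Compared with (1), the gap condition is gone, and the factor $29^2p_1p_2/(m_1m_2)$ is replaced by one close to 1. The sample size condition has $\log(p_1+p_2)$ where Cai, Cai and Zhang have $\log r$. Theorem 2 needs only $\log(2K)$.

**Corollary 2 (Random Noise).** *Let $A=A^\star+Z$. Suppose that, before permutation, $A^\star$ is fixed and $Z$ has independent centered entries, independent of the assignment, with average variance $\bar\sigma^2<\infty$. Under the conditions of Theorem 2, for every $L\in\mathcal L(K)$,*

$$\mathbb E\big[(\hat A_{ij}-A^\star_{ij})^2\mathbf 1_{\mathcal E}\big]\le\Big(1+C\frac K\kappa\Big)\frac{\|A^\star-L\|_F^2}{p_1p_2}+C\frac K\kappa\,\bar\sigma^2 .$$

This requires neither higher moments nor a lower bound on the signal strength.

## 4 Discussions

For a fixed number of studies and under (5), the connectivity determines the worst-case price of not observing a block. Several limitations remain.

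Both subjects and features must be assigned at random. In many genomic applications only the subjects can be treated this way, and our theorems do not cover that case. The number $K$ is supplied by the user, and we do not address choosing it from the data. The output need not have low rank, and we treat only squared error.

Our constants are large and grow rapidly with $s$. The optimal dependence on $s$ and $\delta$ is left open. The algorithms establish what convex programming can attain, and we have not evaluated them numerically. Finally, the lower bound uses a structured residual. It does not assert that Corollary 2 is optimal for independent noise in every design.

# Supplement

## S1 Technical Tools

The first lemma replaces a weighted sum of columns in one random half of a matrix by a weighted sum in the other half. Sampling bounds for the $\infty\to2$ norm have a similar form (Rudelson and Vershynin, 2007). Here we must also preserve the Gram matrix of the weights, up to a constant in the semidefinite order, and we cannot afford a logarithmic loss.

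**Lemma 1.** *Split the $2n$ columns of a fixed matrix $Z$ uniformly into halves $J$ and $J'$. There is a random variable $\rho$ with $\mathbb E\rho^2\le C$ such that, for every $\Gamma\in\mathcal V$, some matrix $B$ satisfies*

$$\|B\|\le24,\qquad B\Gamma\in24\mathcal V,\qquad \|(Z_{J'}-Z_JB)\Gamma\|_F\le\rho\sqrt\epsilon\,\|Z\|_F .$$

Now consider a chain whose groups have size $n$. Let $U,V$ be the singular vectors of $L$, and put

$$U_k=\sqrt{p_1/n}\;U_{[\mathcal R_k,:]},\qquad V_k=\sqrt{p_2/n}\;V_{[\mathcal C_k,:]} .$$

Their rows have squared norm at most $\epsilon$, and $L_{jk}=U_j\Sigma V_k^\top$ for a common diagonal $\Sigma$. For $\tau\le1/4$, define

$$\mathcal E=\{\|U_k^\top U_k-I\|\le\tau\ \text{ and }\ \|V_k^\top V_k-I\|\le\tau\ \text{ for all }k\}.$$

On $\mathcal E$, the projections onto the ranges of $U_k$ and $V_k$ belong to $\mathcal D$.

We use the following matrix Chernoff bound (Tropp, 2011, Theorem 2.2). Suppose a sum of positive semidefinite $r\times r$ matrices, sampled without replacement and each of norm at most $\epsilon$, has mean $I$. Then it deviates from $I$ by more than $\tau\le1$ with probability at most $2re^{-\tau^2/(3\epsilon)}$. Thus each group violates its condition in $\mathcal E$ with probability at most

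$$2K\exp\{-\tau^2n/(3K)\}.\tag{6}$$

Write $E_{\bullet k}$ for the restriction of $E$ to all rows of the chain and the columns $\mathcal C_k$. Define $E_{k\bullet}$ similarly.

**Lemma 2.** *There is a random variable $\zeta$ with $\mathbb E\zeta^2\le C_\ell\,\epsilon n^2\sigma_L^2$ such that, on $\mathcal E$ and for all $k\ne k'$:*

*(a) $\|E_{\bullet k}V_k-E_{\bullet k'}V_{k'}\|_F\le\zeta$.*

*(b) For every $\Gamma\in\mathcal V$ there is $B$ with*

$$\|B\|\le60,\quad B\Gamma\in60\mathcal V,\quad V_k^\top B=V_{k'}^\top,\quad \|(E_{\bullet k'}-E_{\bullet k}B)\Gamma\|_F\le\zeta .$$

*Both statements also hold with rows and columns interchanged.*

For a single block $A=L+E$, define its *gain* by

$$g=\max\{\psi_{L,1}(E),\ \psi_{L^\top,1}(E^\top)\}\le\|E\|_F^2/4 .$$

It measures how much the fit $L$ can be improved by a small incoherent correction. The next lemma shows that the gain bounds the denoising error on a link, and that it is subtracted from the error on the target. Random assignment will make these two gains comparable.

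**Lemma 3.** *Let $A=L+E$ be $n\times n$, and suppose the projections onto the column and row spaces of $L$ belong to $\mathcal D$. Let $F^+=\mathrm{Refine}(F,M,M',\theta)$ and $d=\|F-L\|_F$.*

*(a) If $M=M'=A$ and $\theta=10^{-3}$, then $\|F^+-L\|_F^2\le d^2/2+Cg$.*

*(b) If $\theta\le1/4$, $\psi_{3F,\theta/2}(A-M)\le b$ and $\psi_{3F^\top,\theta/2}((A-M')^\top)\le b$, then*

$$\|F^+-A\|_F^2\le\|E\|_F^2-2g+C\theta d^2+8b .$$

The last lemma controls the sweep.

**Lemma 4.** *Suppose every $F_{jk}$ used in Step 3 of Algorithm 2 satisfies $\|F_{jk}-L_{jk}\|_F\le d$. Then, on $\mathcal E$,*

$$\psi_{S,a_0}(A_{0\ell}-M_0)\le C_\ell(\tau d^2+\zeta^2/\tau).$$

### Proof of the Technical Lemmas

**Proof of Lemma 1.** We may assume $\|Z\|_F=1$. Let $Z=\sum_i\sigma_iu_if_i^\top$ be its singular value decomposition, and let $z_j$ denote its columns.

*Step 1: a scalar inequality.* For $f\in\mathbb R^{2n}$, put $N_J(f)=\sum_{j\in J}\min(1,f(j)^2)$. Generate the split by pairing the columns at random and tossing a fair coin for each pair. For $x,y\in[0,1]$,

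$$\tfrac12\big(e^{(x-3y)/2}+e^{(y-3x)/2}\big)=e^{-(x+y)/2}\cosh(x-y)\le1 .$$

Hence $\mathbb E\exp\{(N_{J'}(f)-3N_J(f))/2\}\le1$ for every fixed $f$.

We take a union bound weighted by code lengths, as in Barron and Cover (1991). For $1\le k\le\operatorname{rank}Z$ and $\nu\in\mathbb Z^k$, put

$$f_\nu=\sum_{i\le k}\nu_if_i,\qquad \lambda(\nu)=2\sum_{i\le k}\log\{8(1+\nu_i^2)\}.$$

Since $\sum_{x\in\mathbb Z}(1+x^2)^{-1}<4$, we have $\sum_{k,\nu}e^{-\lambda(\nu)/2}\le1$. Therefore

$$\xi=\sup_{k,\nu}\big[N_{J'}(f_\nu)-3N_J(f_\nu)-\lambda(\nu)\big]_+$$

satisfies $\mathbb P(\xi>x)\le e^{-x/2}$.

Given $f=\sum_ic_if_i$ and $k\ge0$, round $c_1,\dots,c_k$ toward zero to obtain $\nu$, with $f_\nu=0$ if $k=0$. Then $\|f-f_\nu\|^2\le k+\sum_{i>k}c_i^2$. Applying $\min(1,(x+y)^2)\le2\min(1,x^2)+2y^2$ on $J'$ and then on $J$ gives

$$N_{J'}(f)\le12N_J(f)+21k+12\sum_{i>k}c_i^2+4\sum_{i\le k}\log(1+c_i^2)+2\xi\mathbf 1_{\{k\ge1\}} .\tag{7}$$

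This holds simultaneously for all such $f$ and $k$.

*Step 2: integration over scales.* For $T\succeq0$, define $h_T(w)=\max_{\|v\|\le1}\{2\langle w,v\rangle-v^\top Tv\}$. Lagrange duality gives

$$h_T(w)=\inf_{t>0}\{t+w^\top(tI+T)^{-1}w\}=\int_0^\infty\min\{1,\|(tI+T)^{-1}w\|^2\}\,dt .\tag{8}$$

The second equality holds because $w^\top(tI+T)^{-1}w$ is the integral over $(t,\infty)$ of the decreasing function $x\mapsto\|(xI+T)^{-1}w\|^2$.

Fix $\Theta$ with $\|\Theta\|_F\le1$. Put $w_j=\Theta^\top z_j$ and $\vartheta_i=\|\Theta^\top u_i\|$, so that $\sum_i\vartheta_i^2\le1$. For a standard Gaussian vector $\mathbf g$, apply (7) with

$$f=Z^\top\Theta(tI+T)^{-1}\mathbf g,\qquad k=k(t)=\#\{i:\sigma_i^2\ge t\}.$$

Here $\mathbb E_{\mathbf g}c_i^2\le\sigma_i^2\vartheta_i^2/t^2$. Also, a centered Gaussian variable $x$ of variance $q$ satisfies $\frac12\min(1,q)\le\mathbb E\min(1,x^2)\le\min(1,q)$.

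Average (7) over $\mathbf g$, use Jensen's inequality for the logarithms, and integrate over $t$. The error terms satisfy

$$\int_0^\infty\mathbf 1_{\{k(t)\ge1\}}dt\le\int_0^\infty k(t)\,dt=1,\qquad \sum_i\int_{\sigma_i^2}^\infty\frac{\sigma_i^2\vartheta_i^2}{t^2}\,dt\le1,$$

$$\sum_i\int_0^\infty\log\Big(1+\frac{\sigma_i^2\vartheta_i^2}{t^2}\Big)dt=\pi\sum_i\sigma_i\vartheta_i\le\pi .$$

By (8), simultaneously for all $\Theta$ and $T$,

$$\sum_{j\in J'}h_T(w_j)\le24\sum_{j\in J}h_T(w_j)+92+4\xi .\tag{9}$$

*Step 3: duality.* Let $W=\Gamma/\sqrt{2\epsilon}$, whose rows have norm at most one. Let $\mathcal K$ be the compact convex set of matrices $W'$ with rows of norm at most one and $W'^\top W'\preceq W^\top W$. The minimax theorem gives

$$2\max_{W'\in\mathcal K}\langle\Theta,Z_JW'\rangle=\inf_{T\succeq0}\Big\{\sum_{j\in J}h_T(w_j)+\operatorname{tr}(TW^\top W)\Big\}.$$

For each $T\succeq0$ we also have $2\langle\Theta,Z_{J'}W\rangle\le\sum_{j\in J'}h_T(w_j)+\operatorname{tr}(TW^\top W)$. Combining these with (9),

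$$\langle\Theta,Z_{J'}W\rangle\le24\max_{W'\in\mathcal K}\langle\Theta,Z_JW'\rangle+46+2\xi .$$

By separation, some $W'\in\mathcal K$ has $\|Z_{J'}W-24Z_JW'\|_F\le46+2\xi$. Since $W'^\top W'\preceq W^\top W$, we can write $W'=B'W$ with $\|B'\|\le1$. Take $B=24B'$ and $\rho=\sqrt2(46+2\xi)$. $\square$

**Proof of Lemma 2.** Condition on the row groups. Put $E^\parallel=EVV^\top$ and $E^\perp=E-E^\parallel$. Then $E^\parallel_{\bullet k}=HV_k^\top$ for a matrix $H$ that does not depend on $k$.

The matrices $E_{\bullet k}V_k$ and $E^\perp_{\bullet k}V_k$ are sums of $n$ terms sampled without replacement. The first has the same mean for all $k$, and the second has mean zero. Sampling without replacement does not increase the variance of a sum, and the rows of $V_k$ have squared norm at most $\epsilon$. After averaging over the row groups, both variances are therefore at most $(\ell+1)\epsilon n^2\sigma_L^2$. This bounds the second moments of the quantity in (a) and of $\|E^\perp_{\bullet k}V_k\|_F$.

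For (b), condition also on the set of columns assigned to $\mathcal C_k\cup\mathcal C_{k'}$. Let $Z$ stack $E$ and $E^\parallel$, restricted to these columns and the rows of the chain. Then $\mathbb E\|Z\|_F^2\le4(\ell+1)n^2\sigma_L^2$. Let $B_0$ be given by Lemma 1 with $J=\mathcal C_k$ and $J'=\mathcal C_{k'}$. Set

$$R=V_{k'}^\top-V_k^\top B_0,\qquad B=B_0+V_k(V_k^\top V_k)^{-1}R .$$

Then $V_k^\top B=V_{k'}^\top$. On $\mathcal E$, the added term has norm at most $25\sqrt{5/3}<36$, and its range lies in that of $V_k$. Hence $\|B\|\le60$ and $B\Gamma\in60\mathcal V$. Moreover,

$$E_{\bullet k'}-E_{\bullet k}B=(E_{\bullet k'}-E_{\bullet k}B_0)-(E^\parallel_{\bullet k'}-E^\parallel_{\bullet k}B_0)-E^\perp_{\bullet k}V_k(V_k^\top V_k)^{-1}R .$$

After multiplication by $\Gamma$, this has Frobenius norm at most $2\rho\sqrt\epsilon\|Z\|_F+C\|E^\perp_{\bullet k}V_k\|_F$, a bound that does not depend on $\Gamma$. Let $\zeta$ be the sum of these bounds and the quantities in (a), over all pairs of groups and both orientations. $\square$

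**Proof of Lemma 3.** Let $P_L,Q_L\in\mathcal D$ be the projections onto the column and row spaces of $L$. Put $G_i=I-D_i$. The choice of $D_1$ gives $\|G_1F\|_F\le\|(I-P_L)F\|_F\le d$, so $\|G_1L\|_F\le2d$. Similarly $\|LG_2\|_F\le2d$.

We have $L=F^\circ+\Delta_1^*+\Delta_2^*$, where

$$\Delta_1^*=G_1L-G_1LG_2+D_1(L-F)D_2,\qquad \Delta_2^*=LG_2 .$$

Note that $G_1L=(G_1P_L)L$ with $G_1P_L\in2\mathcal V$, and $(G_1L)^\top=Q_L(G_1L)^\top$. Thus $\phi_{2L}(G_1L)\le2d$ and $\phi_{2F}(G_1L)\le4d$. The factorization $G_1LG_2=(G_1P_L)(LG_2)$ and its transposed counterpart give $\phi_0(G_1LG_2)\le8d$. Also $\phi_0(D_1(L-F)D_2)\le2d$. By (2) and symmetry,

$$\phi_{2F}(\Delta_1^*)\le14d,\qquad \phi_{2F^\top}(\Delta_2^{*\top})\le4d,\qquad P(\Delta^*)\le212d^2 .\tag{10}$$

(a) Up to a constant, the objective is $\|A-F^\circ-\Delta_1-\Delta_2\|_F^2+\theta P(\Delta)$. Comparing $\hat\Delta$ with $\Delta^*$ gives

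$$\|F^+-L\|_F^2+\theta P(\hat\Delta)\le2\langle E,F^+-L\rangle+212\theta d^2 .$$

For $t\ge3$, the definition of $g$ and (2) give

$$|\langle E,\Delta_1\rangle|\le tg+t^{-1}\phi_{tL}(\Delta_1)^2\le tg+t^{-1}\{2\phi_{3F}(\Delta_1)^2+18d^2\}.$$

The transposed bound holds for $\Delta_2$. Apply both bounds to $\hat\Delta$ and to $\Delta^*$, with $t=4/\theta$. The terms $\theta P(\hat\Delta)$ cancel, leaving

$$\|F^+-L\|_F^2\le32g/\theta+460\theta d^2 .$$

(b) The assumptions give $2|\langle A-M,\Delta_1\rangle|+2|\langle A-M',\Delta_2\rangle|\le\theta P(\Delta)+4b$ for every $\Delta$. By the optimality of $\hat\Delta$, for every $\Delta$,

$$\|A-F^+\|_F^2\le\|A-F^\circ-\Delta_1-\Delta_2\|_F^2+2\theta P(\Delta)+8b .\tag{11}$$

Suppose $g=\psi_{L,1}(E)$, with the maximum attained at $H$. Then $\langle E,H\rangle=g+\phi_L(H)^2$ and $\|H\|_F\le\phi_L(H)$, so

$$\|E-H\|_F^2\le\|E\|_F^2-2g-\phi_L(H)^2 .$$

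Take $\Delta=(\Delta_1^*+H,\Delta_2^*)$. By (2) and (10), $P(\Delta)\le Cd^2+2\phi_L(H)^2$. Substituting in (11) and using $\theta\le1/4$ proves the claim. If instead $g=\psi_{L^\top,1}(E^\top)$, add the transposed maximizer to $\Delta_2^*$. $\square$

**Proof of Lemma 4.** Drop the subscript $S$ from $\phi$ and $\psi$. Put

$$\Lambda=\tau d^2+\zeta^2/\tau,\qquad b_k=\psi_{a_k}(A_{k\ell}-M_k).$$

Since $b_\ell=0$, it suffices to show $b_k\le C(b_{k+1}+\Lambda)$. Fix $k<\ell$. For a feasible pair $(X,\Xi)$ and $j\in\{k,k+1\}$, write

$$Y_j=A_{j\ell}-A_{jk}X-L_{j\ell}\Xi,\qquad \omega=\|F_{0\ell}X^\top-F_{0k}\|_F .$$

*Step 1: the minimum of (4) is small.* The function

$$(B,D)\mapsto\operatorname{tr}\{(E_{\bullet\ell}-E_{\bullet k}B)D(E_{\bullet\ell}-E_{\bullet k}B)^\top\}$$

is convex in $B$ and linear in $D\in\mathcal D$. By Lemma 2(b) with $\Gamma=D^{1/2}$ and the minimax theorem, there is a single $B$ with $\|B\|\le60$, $V_k^\top B=V_\ell^\top$ and $\|E_{\bullet\ell}-E_{\bullet k}B\|_{\mathcal V}\le\zeta$. With $Q=V_\ell V_\ell^\dagger$, set

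$$X^*=V_kV_\ell^\dagger+B(I-Q),\qquad \Xi^*=(V_\ell^\dagger)^\top(V_\ell^\top V_\ell-V_k^\top V_k)V_\ell^\dagger .$$

This pair is feasible on $\mathcal E$, and it satisfies

$$X^*V_\ell=V_k,\qquad V_k^\top X^*+V_\ell^\top\Xi^*=V_\ell^\top .$$

The first identity gives $L_{0\ell}X^{*\top}=L_{0k}$, so $\omega\le63d$. The second removes $L$ from $Y_{k+1}$, leaving

$$Y_{k+1}=(E_{k+1,\ell}V_\ell-E_{k+1,k}V_k)V_\ell^\dagger+(E_{k+1,\ell}-E_{k+1,k}B)(I-Q).$$

By Lemma 2(a) and $(I-Q)\mathcal V\subset2\mathcal V$, we have $\|Y_{k+1}\|_{\mathcal V}\le4\zeta$.

For any feasible pair, the argument of $\psi$ in (4) equals

$$(M_{k+1}-A_{k+1,\ell})+Y_{k+1}+(L_{k+1,\ell}-F_{k+1,\ell})\Xi ,\tag{12}$$

and the last term has Frobenius norm at most $3\tau d$. By (3), the value of (4) at $(X^*,\Xi^*)$ is at most $b_{k+1}+C\Lambda$.

From now on let $(X,\Xi)=(X_k,\Xi_k)$. Solving (12) for $Y_{k+1}$ and using (3) again gives

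$$\psi_{4a_{k+1}}(Y_{k+1})\le2b_{k+1}+C\Lambda,\qquad \tau\omega^2\le b_{k+1}+C\Lambda .\tag{13}$$

*Step 2: the fit transfers from $\mathcal R_{k+1}$ to $\mathcal R_k$.* Fix $\Delta$, and write

$$\Delta=3\Gamma_1F_{0\ell}+\Gamma_2\Phi,\qquad \Gamma_1,\Gamma_2\in\mathcal V,\qquad \gamma(\Delta^\top)+\|\Phi\|_F=\phi(\Delta).$$

Apply the row version of Lemma 2(b) to $[\Gamma_1,\Gamma_2]/2\in\mathcal V$. It gives a new matrix $B$ such that, with $\tilde E=E_{k\bullet}-B^\top E_{k+1,\bullet}$,

$$\|B\|\le60,\quad B\Gamma_i\in120\mathcal V,\quad B^\top U_{k+1}=U_k,\quad \|\Gamma_i^\top\tilde E\|_F\le2\zeta\qquad(i=1,2).$$

The first two properties imply $\phi(B\Delta/120)\le\phi(\Delta)$. Let $\tilde E_j$ denote the columns of $\tilde E$ in $\mathcal C_j$. The third property cancels every term involving $L$ in $Y_k-B^\top Y_{k+1}$, so

$$\langle Y_k,\Delta\rangle=\langle Y_{k+1},B\Delta\rangle+\langle\tilde E_\ell-\tilde E_kX,\Delta\rangle .\tag{14}$$

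To bound the last term, split

$$\Delta=3\Gamma_1L_{0\ell}+\{3\Gamma_1(F_{0\ell}-L_{0\ell})+\Gamma_2\Phi\}.$$

The part in braces contributes at most $C\zeta(d+\phi(\Delta))$. For the other part,

$$\langle\tilde E_\ell-\tilde E_kX,\Gamma_1L_{0\ell}\rangle=\langle\tilde E_\ell V_\ell-\tilde E_kV_k,\Gamma_1U_0\Sigma\rangle+\langle\Gamma_1^\top\tilde E_k,\,L_{0k}-L_{0\ell}X^\top\rangle .$$

Lemma 2(a) gives $\|\tilde E_\ell V_\ell-\tilde E_kV_k\|_F\le61\zeta$. The splitting of $\Delta$ gives

$$\|\Gamma_1U_0\Sigma\|_F\le2\|\Gamma_1L_{0\ell}\|_F\le C(d+\phi(\Delta)).$$

Finally, $\|L_{0k}-L_{0\ell}X^\top\|_F\le\omega+63d$. Hence the last term of (14) is at most $C\zeta(\phi(\Delta)+d+\omega)$.

*Step 3: conclusion.* We have $A_{k\ell}-M_k=Y_k+(L_{k\ell}-F_{k\ell})\Xi$. By (13) and (14),

$$\begin{aligned}\langle A_{k\ell}-M_k,\Delta\rangle&\le120\{4a_{k+1}\phi(\Delta)^2+2b_{k+1}+C\Lambda\}+C\zeta(\phi(\Delta)+d+\omega)+3\tau d\,\phi(\Delta)\\&\le(480a_{k+1}+\tau)\phi(\Delta)^2+C(b_{k+1}+\Lambda).\end{aligned}$$

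Since $480a_{k+1}+\tau\le a_k$, this proves $b_k\le C(b_{k+1}+\Lambda)$. $\square$

## S2 Proofs of the Results in the Main Paper

### Proof of Proposition 1

Use a maximum flow computation to find $\kappa$ paths from $i$ to $j$ with disjoint interiors. Shorten each to a path without chords. Label each edge by a study containing it.

Two disjoint edges in one study span a 4-cycle. Thus a chordless path uses each label at most twice, and its length is $2\ell+1$ with $1\le\ell<s$. There are at most $s^{2s}$ possible label sequences, so some $m\ge\kappa s^{-2s}$ paths share one. Group their vertices by position along the path. Consecutive groups lie in one study, so the block between them is observed.

A row of $\mathcal R$ in the interior of a path would have two neighbors on the path. Both would also be adjacent to $i$, producing a chord. The same argument applies to $\mathcal C$. $\square$

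### Proofs of Theorems 1 and 2

Consider a chain with groups of size $n$, and let $\tau\le500^{-\ell}/8$. Let $g_{jk}$ be the gain of the block $A_{jk}=L_{jk}+E_{jk}$. We first work on $\mathcal E$.

By Lemma 3(a), Step 1 of Algorithm 2 gives, on every link,

$$\|F_{jk}-L_{jk}\|_F^2\le\|E_{jk}\|_F^2/n+Cg_{jk}.$$

Next consider one operation of Step 2, and suppose its three inputs have error at most $d_0$. The matrix $(V_{k-1}^\top)^\dagger V_k^\top$ is feasible and has objective at most $3d_0$. The minimizer $X$ therefore satisfies $\|L_{j+1,k}-L_{j+1,k-1}X\|_F\le6d_0$. Multiplying on the left by $U_jU_{j+1}^\dagger$, whose norm is at most 2, gives $\|L_{jk}-L_{j,k-1}X\|_F\le12d_0$. So the output has error at most $14d_0$.

Consequently, all the $F_{jk}$ have error at most $d$, where

$$d^2\le C_\ell\sum_{\text{links}}\big(g_{jk}+\|E_{jk}\|_F^2/n\big).$$

Apply Lemma 4 to both sweeps, and then Lemma 3(b) with $\theta=2a_0\le1/4$. On $\mathcal E$ we obtain

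$$\|\hat A_{0\ell}-A_{0\ell}\|_F^2\le\|E_{0\ell}\|_F^2-2g_{0\ell}+C_\ell^*\,\tau\sum_{\text{links}}g_{jk}+\frac{\Upsilon}{\tau}.\tag{15}$$

Here $C_\ell^*$ depends only on $\ell$, and $\Upsilon=C_\ell(\zeta^2+\sum_{\text{links}}\|E_{jk}\|_F^2/n)$. Since $1/n\le\epsilon$,

$$\mathbb E\Upsilon\le C_\ell\,\epsilon n^2\sigma_L^2 .\tag{16}$$

It remains to cancel the gains in (15).

*Theorem 2.* Permuting the row groups, or the column groups, preserves both their joint distribution and the event $\mathcal E$. Thus $\mathbb E[g_{jk}\mathbf 1_{\mathcal E}]$ is the same for all $j,k$. Choose $\tau$ so that also $C_\ell^*\tau(2\ell+1)\le2$. Then (15) and (16) give

$$\mathbb E\big[\|\hat A_{0\ell}-A_{0\ell}\|_F^2\mathbf 1_{\mathcal E}\big]\le\mathbb E\big[\|E_{0\ell}\|_F^2\mathbf 1_{\mathcal E}\big]+C_\ell\,\epsilon n^2\sigma_L^2 .$$

Because the end groups are listed in random order, the position of $(i,j)$ in the target is uniform and independent of the ordered contents of the groups. Dividing by $n^2$ therefore gives the first inequality of the theorem, since $n\ge c(s)\kappa$. The second follows from $\mathbb E(L_{ij}-A_{ij})^2=\sigma_L^2$. The bound on $\mathbb P(\mathcal E)$ follows from (6).

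*Theorem 1.* Choose $\tau$ so that also $C_\ell^*\tau N(2\ell+1)\le1$. Index the runs of Algorithm 2 by the starting points $u\in\mathbb Z_{|\mathcal R|}\times\mathbb Z_{|\mathcal C|}$ of their two intervals. A bar denotes an average over runs.

At most $p_1+p_2$ distinct groups occur, and $n\ge c(s,\delta)\kappa$. By (5) and (6), the event $\mathcal E$ holds for all runs with probability at least $1-\delta/4$.

We claim that every link satisfies

$$\mathbb P(\bar g_{jk}>2N\bar g_{0\ell})\le2/N .\tag{17}$$

First take a link other than $(0,0)$ and $(\ell,\ell)$, so that $g_{jk}$ does not depend on $u$. Since $Nn\le\min(|\mathcal R|,|\mathcal C|)$, the targets of the runs

$$u,\quad u+(n,n),\quad\dots,\quad u+(N-1)(n,n)$$

use disjoint rows and disjoint columns. Their gains and $g_{jk}$ are exchangeable. Call $u$ *bad* if $g_{jk}$ strictly exceeds all these $N$ gains. Each $u$ is bad with probability at most $1/(N+1)$. By Markov's inequality, with probability at least $1-2/N$, at most half of the indices are bad. In that case, averaging the sum of the $N$ gains over $u$ gives $N\bar g_{0\ell}\ge g_{jk}/2$.

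For the link $(0,0)$, first average the gain over all row intervals. The result is a function of a column group. Its values at $\mathcal C_0$ and at $N$ disjoint column intervals are exchangeable, so the same argument applies using column shifts only. The link $(\ell,\ell)$ is symmetric. This proves (17).

With probability at least $1-\delta/4$, none of the $2\ell+1$ events in (17) occurs. Then the gain terms in the average of (15) have a nonpositive sum. By (16) and Markov's inequality, $\bar\Upsilon\le C_\ell\epsilon n^2\sigma_L^2/\delta$ with probability at least $1-\delta/4$.

Each entry of the missing block belongs to exactly $n^2$ targets. On the intersection of the three good events, convexity gives

$$\mathrm{MSE}(\hat A)\le n^{-2}\,\overline{\|\hat A_{0\ell}-A_{0\ell}\|_F^2}\le\mathrm{MSE}(L)+\frac{C_\ell}{\tau\delta}\,\frac Kn\,\sigma_L^2 .$$

Since $n\ge c(s,\delta)\kappa$, the theorem follows. $\square$

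### Proof of Theorem 3

Fix $(i,j)$ in the block and a set $\mathcal S$ of $\kappa$ vertices separating $i$ from $j$. It contains exactly one vertex from each of $\kappa$ disjoint chordless paths. By the proof of Proposition 1, it avoids $\mathcal R$ and $\mathcal C$. Since all rows of $\mathcal R$ have the same neighbors, as do all columns of $\mathcal C$, the set $\mathcal S$ separates $\mathcal R$ from $\mathcal C$.

Let $x\in\mathbb R^{p_1}$ and $y\in\mathbb R^{p_2}$ have independent coordinates. Each equals $+1$ with probability $1/(4\kappa)$, equals $-1$ with the same probability, and is zero otherwise. Let $x^0,y^0$ be the indicator vectors of their zero coordinates. Define

$$A=x^0y^{0\top}+16\kappa\,xy^\top,\qquad L=(x^0+\sqrt K\,x)(y^0+\sqrt K\,y)^\top .$$

The entries of both factors of $L$ have absolute values in $[1,\sqrt K]$, so $L\in\mathcal L(K)$. The distribution of $(A,L)$ is invariant under row and column permutations.

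Let $q_1$ and $q_2$ be the proportions of nonzero coordinates of $x$ on $\mathcal R$ and of $y$ on $\mathcal C$. Let $\mathcal G$ be the event that $x$ and $y$ vanish on $\mathcal S$ and $q_1,q_2\ge1/(4\kappa)$.

A binomial variable with mean $\mu\ge1/2$ is at least $\mu/2$ with probability at least $1/3$. For $\mu\le2$ this follows from $1-e^{-1/2}>1/3$, and for $\mu>2$ from Cantelli's inequality. By independence,

$$\mathbb P(\mathcal G)\ge\Big(1-\frac1{2\kappa}\Big)^\kappa\cdot\frac19\ge\frac1{18}.$$

Now reverse the signs of $x$ and $y$ on all vertices reachable from $\mathcal R$ after deleting $\mathcal S$. This operation preserves the distribution and the event $\mathcal G$. On $\mathcal G$ it changes no observed entry: an observed edge has both endpoints reversed, neither reversed, or an endpoint in $\mathcal S$. On the missing block, it reverses the sign of $16\kappa xy^\top$.

Condition on any internal randomness of the estimator. Its output is the same for the two sign configurations, so at least one of them has $\mathrm{MSE}(\hat A)\ge(16\kappa)^2q_1q_2$. For both,

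$$\mathrm{MSE}(L)\le(16\kappa-K)^2q_1q_2+K(q_1+q_2).$$

Hence, with probability at least $1/36$,

$$\mathrm{MSE}(\hat A)-\mathrm{MSE}(L)\ge Kq_1q_2\Big(32\kappa-K-\frac1{q_1}-\frac1{q_2}\Big)\ge\frac K\kappa .$$

By Markov's inequality, the overall proportions of nonzero coordinates in $x$ and $y$ are both at most $72/\kappa$, except with probability $1/72$. When they are,

$$\sigma_L^2\le(16\cdot72)^2+144<2\cdot10^6 .$$

Thus the event in the theorem, with $c=1/(2\cdot10^6)$, has probability at least $1/72$ under our distribution. By permutation invariance, this probability is an average over fixed pairs $(A,L)$ of the corresponding probability under random assignment. Some fixed pair therefore attains the bound. $\square$

### Proof of Corollary 1

The design has $s=2$ and $\kappa=\min(m_1,m_2)$. Apply Theorem 1 with $L=A_{\max(r)}$, and multiply by the number of missing entries, which is at most $p_1p_2$. $\square$

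### Proof of Corollary 2

Apply Theorem 2 conditionally on the unpermuted noise, and then average. The event $\mathcal E$ does not depend on the noise. Given the assignment and the random ordering, $Z_{ij}$ is centered and independent of $\hat A_{ij}$. Expanding the squares therefore produces the same term $\mathbb E[Z_{ij}^2\mathbf 1_{\mathcal E}]$ on both sides, with no cross terms. Cancel it, and use

$$\mathbb E(L_{ij}-A^\star_{ij})^2=\frac{\|A^\star-L\|_F^2}{p_1p_2},\qquad \mathbb E\sigma_L^2=\frac{\|A^\star-L\|_F^2}{p_1p_2}+\bar\sigma^2 .\qquad\square$$

## References

Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *J. Amer. Statist. Assoc.* 116.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Bishop, W. E. and Yu, B. M. (2014). Deterministic symmetric positive semidefinite matrix completion. *NeurIPS*.

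Cai, T., Cai, T. T. and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. *J. Amer. Statist. Assoc.* 111. arXiv:1504.01823.

Chen, Y., Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. Preprint.

Chiu, J. and Demanet, L. (2013). Sublinear randomized algorithms for skeleton decompositions. *SIAM J. Matrix Anal. Appl.* 34.

Cortinovis, A. and Ying, L. (2025). A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations. arXiv:2402.13975.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.

Drineas, P., Mahoney, M. W. and Muthukrishnan, S. (2008). Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.* 30.

Epperly, E. N. and Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

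Foygel, R., Srebro, N. and Salakhutdinov, R. (2012). Matrix reconstruction with the local max norm. *NeurIPS*.

Liu, Z., Tian, Y. and Tang, W. (2026). Representation learning with blockwise missingness and signal heterogeneity. arXiv:2602.11511.

Rudelson, M. and Vershynin, R. (2007).Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54.

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3.

Xu, M., Jin, R. and Zhou, Z.-H. (2015). CUR algorithm for partially observed matrices. *ICML*. arXiv:1411.0860.

Yan, Y. and Wainwright, M. J. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

Zheng, R., De, D. and Kunisky, D. (2026). Global synchronization for multi-source data integration under blockwise missing patterns. arXiv:2609.38141.

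Zheng, R. and Tang, M. (2025). Chain-linked multiple matrix integration via embedding alignment. Preprint.

Zhou, D., Cai, T. and Lu, J. (2023). Multi-source learning via completion of block-wise overlapping noisy matrices. *J. Mach. Learn. Res.* 24.
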